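\documentclass[journal,onecolumn,a4paper,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem*{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Gc}{\overline{\mathcal{G}}}
\newcommand{\RS}{\bar{R}_X}
\newcommand{\EAF}{\bar{A}_X}
\newcommand{\RM}{\hat{R}_{X,\text{MVU}}}
\newcommand{\RC}{\hat{R}_{X,\text{CS}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the MSE Bounds for Compressive Nonstationary Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rihaczek spectrum of an underspread, time-frequency sparse random process can be estimated from a few values of the ambiguity function of one realization. Jung, Taub\"ock, and Hlawatsch introduced such an estimator and bounded its mean-square error for Gaussian processes. We give a short proof of their bound, with the same hypotheses and constants. The error is evaluated in the lag domain, where the variance is controlled by one application of the Cauchy--Schwarz inequality. Their second bound, which was obtained through approximations, is shown to be a true inequality under an explicit underspread condition. We also prove the underlying sparse recovery guarantee for randomly chosen lags, without chaining or the restricted isometry property. The only probabilistic results quoted are Isserlis' formula and Hoeffding's inequality.
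\end{abstract}

\begin{IEEEkeywords}
Nonstationary spectral estimation, Rihaczek spectrum, ambiguity function, compressed sensing, basis pursuit.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

In applications such as cognitive radio, the spectrum of a random signal changes with time and has to be estimated from one realization. This is feasible for \emph{underspread} processes, whose time-frequency (TF) correlations are confined to small lags \cite{KR,MH}. Their spectrum can be estimated by discarding the ambiguity function (AF) of the observed signal outside a small rectangle and taking a Fourier transform. This is the minimum variance unbiased (MVU) design of Kozek and Riedel \cite{KR}.

Jung, Taub\"ock, and Hlawatsch \cite{JTH} showed that a random subset of these AF values suffices if the Rihaczek spectrum (RS) is also approximately sparse. Their estimator uses $\ell_1$ minimization, as does the deterministic TF representation in \cite{FB}. The main result of \cite{JTH} is a bound on the mean-square error (MSE) in terms of the underspreadness and a TF sparsity profile of the process \cite[Sec.~V-D]{JTH}. Most of its proof concerns the variance of the MVU estimator. Each value of that estimator is split into two Hermitian forms, these are expanded into TF shift matrices, and the resulting traces are summed over the TF plane by means of commutation relations \cite[Sec.~V-B, Apps.~B and C]{JTH}. A second, approximate bound involves a TF sparsity moment. It is derived from a twisted convolution in which phase factors are replaced by $1$ \cite[App.~D]{JTH}. Both bounds presuppose a recovery guarantee from compressed sensing (CS) \cite{RV}.

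In this paper, we apply Parseval's identity \emph{before} computing any variance. Only the variances of individual AF values then occur, and each of them is an inner product of the autocorrelation function with a shifted and modulated copy of itself. Thus the single line \eqref{eq_key} replaces the whole matrix calculation. The tools are classical: Isserlis' formula and the Cauchy--Schwarz inequality were applied to TF-domain variances in \cite{KR}, and moments of the AF were studied in \cite{HO}. The two remaining steps, which bound the compression error and combine the two errors, are already short in \cite{JTH}, and we retain them. The entire proof of the main bound consists of \eqref{eq_bv}--\eqref{eq_triangle}.

Two appendices supply parts that are quoted or approximated in \cite{JTH}. The first proves the recovery guarantee. The usual route is the restricted isometry property, which is established by chaining \cite{RV,Bou,HR} or by a multiscale entropy argument \cite{BIK}. We use Maurey's empirical method in the form employed by Haviv and Regev \cite{HR}, together with the link between null spaces and recovery described by Kashin and Temlyakov \cite{KT}. Since we only have to show that certain vectors are not annihilated, one scale per vector is enough. The resulting number of measurements meets the requirement of \cite{JTH}; sharper counts are known \cite{Bou,HR,BIK}. The second appendix proves the sparsity moment bound without approximations.

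Section~\ref{sec_setting} fixes the setting, and Sections~\ref{sec_basic} and \ref{sec_cs} recall the two estimators. The MSE bounds are derived in Section~\ref{sec_mse} and collected in the theorem of Section~\ref{sec_comb}.

\emph{Notation.} We write $[N]\triangleq\{0,\ldots,N-1\}$ and $\omega\triangleq e^{j2\pi/N}$. Time, frequency, and lag indices are taken modulo $N$, and sums and norms extend over one period unless a range is given. The indicator function of a set $\cA$ is $I_{\cA}$. The vector $\bz^{\cG}$ agrees with $\bz$ on the index set $\cG$ and vanishes on its complement $\Gc$. For a complex random variable, $\var\{Y\}\triangleq\E\{|Y-\E\{Y\}|^2\}$.

\section{EAF and RS}\label{sec_setting}

Let $X[n]$, $n\in[N]$, be a zero-mean, circularly symmetric complex Gaussian process whose autocorrelation function $\gamma_X[n,n']\triangleq\E\{X[n]X^*[n']\}$ is not identically zero. Its fourth moments are given by Isserlis' formula \cite{Reed},
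\begin{equation}\label{eq_isserlis}
\E\{X[a]X^*[b]X^*[c]X[d]\}=\gamma_X[a,b]\,\gamma_X^*[c,d]+\gamma_X[a,c]\,\gamma_X^*[b,d].
\end{equation}
The AF and the expected AF (EAF) are
\[
A_X[m,l]\triangleq\sum_{n}X[n]X^*[n-m]\,\omega^{-ln},\qquad
\EAF[m,l]\triangleq\E\{A_X[m,l]\}=\sum_n\gamma_X[n,n-m]\,\omega^{-ln}.
\]
The RS is $\RS\triangleq\cF\{\EAF\}$, where $\cF$ is the unitary discrete Fourier transform (DFT)
\[
\cF\{b\}[n,k]\triangleq\frac1N\sum_{m,l}b[m,l]\,\omega^{-(km-nl)}.
\]
Fourier inversion and Parseval's identity give
\begin{gather}
\EAF[m,l]=\frac1N\sum_{n,k}\RS[n,k]\,\omega^{km-nl},\label{eq_inv}\\
\|\RS\|_2^2=\|\EAF\|_2^2=N\|\gamma_X\|_2^2.\label{eq_parseval}
\end{gather}

\section{Basic RS Estimator}\label{sec_basic}

Fix integers $0\le M,L<\lfloor N/2\rfloor$. The lag rectangle $\cA\triangleq\{-M,\ldots,M\}\times\{-L,\ldots,L\}$ has $S\triangleq(2M+1)(2L+1)$ elements. The basic estimator \cite{KR,JTH} is
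\begin{equation}\label{eq_mvu}
\RM\triangleq\cF\{I_{\cA}A_X\}.
\end{equation}
The EAF is not required to vanish outside $\cA$.

\section{Compressive RS Estimator}\label{sec_cs}

\subsection{DFT Relation}

Let $\Delta M\ge 2M+1$ and $\Delta L\ge 2L+1$ be the smallest such divisors of $N$, and set $\Delta k\triangleq N/\Delta M$ and $\Delta n\triangleq N/\Delta L$. The rectangle
\[
\cA'\triangleq\{-M,\ldots,-M+\Delta M-1\}\times\{-L,\ldots,-L+\Delta L-1\}
\]
contains $\cA$ and has $S'\triangleq\Delta M\,\Delta L$ elements. We identify vectors indexed by $\cA'$ with lag functions that vanish outside $\cA'$. One such vector is $\ba\triangleq I_{\cA}A_X$.

Define the $S'\times S'$ matrix $\bU$ and the vector $\br$ by
\[
(\bU)_{(m,l),(p,q)}\triangleq\frac1{S'}\,e^{j2\pi\left(\frac{mq}{\Delta M}-\frac{lp}{\Delta L}\right)},\qquad
r_{p,q}\triangleq N\RM[p\Delta n,q\Delta k],
\]
where $(m,l)\in\cA'$ and $(p,q)\in[\Delta L]\times[\Delta M]$. Then $\sqrt{S'}\,\bU$ is a unitary DFT matrix, and \eqref{eq_mvu} gives $\br=S'\bU^H\ba$. Hence $\bU\br=\ba$ and $\RM=\cF\{\bU\br\}$.

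\subsection{Measurements and Sparse Reconstruction}

Suppose that $\ba$ is measured only on a set $\Omega\subseteq\cA'$ of $P$ lags, and let $\bM$ consist of the corresponding rows of $\bU$. The measurements are then $\bM\br$. The compressive estimator of \cite{JTH} is
\[
\RC\triangleq\cF\{\bU\hat\br\},\qquad
\hat\br\in\argmin_{\br':\,\bM\br'=\bM\br}\|\br'\|_1,
\]
with any measurable choice of the minimizer.

Fix a sparsity level $K$ with $1\le K<S'$. As in \cite[Sec.~V-C]{JTH}, the analysis assumes that $\Omega$ provides the following \emph{recovery guarantee} with some constant $D$: for every $\bz\in\mathbb{C}^{S'}$, every $\hat\bz$ of minimal $\ell_1$-norm subject to $\bM\hat\bz=\bM\bz$, and every index set $\cG$ of size $K$,
\begin{equation}\label{eq_bp}
\|\hat\bz-\bz\|_2\le\frac{D}{\sqrt K}\,\|\bz^{\Gc}\|_1 .
\end{equation}

Random lags have this property. Let $\Lambda\triangleq\ln(4S')$, and let $\Omega$ be uniformly distributed over the $P$-element subsets of $\cA'$. Appendix~A shows that if
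\begin{equation}\label{eq_P}
P\ge 1056\,K\Lambda^3,
\end{equation}
then the guarantee holds with $D=1$, except with probability at most $S'e^{-P/(32K\Lambda)}\le S'e^{-33\Lambda^2}$. Since $\Lambda^3\le39(\ln S')^4$ for $S'\ge2$, condition \eqref{eq_P} follows from the condition $P\ge C(\log S')^4K$ of \cite{JTH}, with an absolute constant $C$.

\section{MSE Bounds}\label{sec_mse}

We now fix a set $\Omega$ satisfying \eqref{eq_bp} and bound the MSE $\varepsilon_{\text{CS}}\triangleq\E\{\|\RC-\RS\|_2^2\}$. All expectations in this section are over the process $X$.

\subsection{Parameters}

The bounds involve three parameters taken from \cite{JTH}.
\begin{enumerate}
\item The \emph{EAF moment}, denoted $m_X^{(I_{\overline{\cA}})}$ in \cite{JTH}, is
\[
m_X\triangleq\frac1{\|\EAF\|_2^2}\sum_{(m,l)\notin\cA}|\EAF[m,l]|^2 .
\]
\item Let $\cG$ be the set of indices $(p,q)$ of the $K$ largest values $|\E\{r_{p,q}\}|$, with ties broken arbitrarily. The \emph{TF sparsity profile} is
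\[
\tilde\sigma_X(K)\triangleq\frac1{\|\RS\|_2^2}\sum_{(p,q)\in\Gc}\E\{|r_{p,q}|^2\}.
\]
\item With the smoothing kernel $\Phi\triangleq\cF\{I_{\cA}\}$, the \emph{TF sparsity moment} is
\[
\sigma_X\triangleq\frac1{\|\RS\|_2^2}\Bigg[\sum_{(p,q)\in\Gc}\rho_{p,q}\Bigg]^2,\qquad
\rho_{p,q}\triangleq\sum_{n,k}\big|\RS[n,k]\,\Phi[n-p\Delta n,k-q\Delta k]\big|.
\]
Exchanging the sums shows that this is $\sigma_X^{(w_\Phi)}$ of \cite{JTH}. It enters only the second bound.
\end{enumerate}

\subsection{MSE of the Basic RS Estimator}

Because $\cF$ is unitary, the MSE of $\RM$ can be evaluated lag by lag:
\begin{equation}\label{eq_bv}
\varepsilon\triangleq\E\{\|\RM-\RS\|_2^2\}=\E\{\|I_{\cA}A_X-\EAF\|_2^2\}
=m_X\|\RS\|_2^2+\sum_{(m,l)\in\cA}\var\{A_X[m,l]\}.
\end{equation}
Expand $\E\{|A_X[m,l]|^2\}$ by \eqref{eq_isserlis}, with $(a,b,c,d)=(n,n-m,n',n'-m)$. The first product in \eqref{eq_isserlis} contributes $|\EAF[m,l]|^2$, so the second gives the variance. By the Cauchy--Schwarz inequality,
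\begin{equation}\label{eq_key}
\var\{A_X[m,l]\}=\sum_{n,n'}\gamma_X[n,n']\,\gamma_X^*[n-m,n'-m]\,\omega^{-l(n-n')}\le\|\gamma_X\|_2^2 .
\end{equation}
The sum in \eqref{eq_bv} has $S$ terms, and so \eqref{eq_parseval} yields
\begin{equation}\label{eq_basic}
\varepsilon\le\|\RS\|_2^2\Big(m_X+\frac SN\Big).
\end{equation}

\subsection{Excess MSE Due to Compression}

We use, in this order, the unitarity of $\cF$ and $\sqrt{S'}\,\bU$, the guarantee \eqref{eq_bp}, and the Cauchy--Schwarz inequality $\|\br^{\Gc}\|_1^2\le(S'-K)\|\br^{\Gc}\|_2^2$. This gives
\begin{align}
\Delta\varepsilon\triangleq\E\{\|\RC-\RM\|_2^2\}
&=\frac1{S'}\,\E\{\|\hat\br-\br\|_2^2\}\le\frac{D^2}{S'K}\,\E\{\|\br^{\Gc}\|_1^2\}\nonumber\\
&\le\frac{(S'-K)D^2}{S'K}\,\|\RS\|_2^2\,\tilde\sigma_X(K).\label{eq_excess}
\end{align}

\subsection{The Combined Bounds}\label{sec_comb}

The triangle inequality for the norm $(\E\{\|\cdot\|_2^2\})^{1/2}$ gives
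\begin{equation}\label{eq_triangle}
\varepsilon_{\text{CS}}\le\big(\sqrt{\varepsilon}+\sqrt{\Delta\varepsilon}\,\big)^2 .
\end{equation}
We thus arrive at the result of \cite[Sec.~V-D]{JTH}.

\begin{theorem}
Let $X$ be any process as in Section~\ref{sec_setting}, and let $\Omega$ satisfy \eqref{eq_bp}. Then
\begin{equation}\label{eq_main}
\varepsilon_{\rm CS}\le\|\RS\|_2^2\Bigg[\sqrt{m_X+\frac SN}+\sqrt{\frac{(S'-K)D^2}{S'K}\,\tilde\sigma_X(K)}\,\Bigg]^2 .
\end{equation}
If, in addition, $X$ is underspread in the sense that
\begin{equation}\label{eq_under}
m_X\le\frac1{16}\qquad\text{and}\qquad\max\{2M+1,\,2L+1\}\le\frac N{16},
\end{equation}
then also
\begin{equation}\label{eq_second}
\varepsilon_{\rm CS}\le\|\RS\|_2^2\Bigg[\sqrt{m_X+\frac SN}+\sqrt{\frac{(S'-K)D^2}{S'K}\,(N+1)\,\sigma_X}\,\Bigg]^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Inserting \eqref{eq_basic} and \eqref{eq_excess} into \eqref{eq_triangle} proves \eqref{eq_main}. If $P=S'$, then $\hat\br=\br$, and \eqref{eq_second} follows from \eqref{eq_basic}. If $P<S'$, it follows from \eqref{eq_main} and the inequality $\tilde\sigma_X(K)\le(N+1)\sigma_X$, which is derived from \eqref{eq_under} in Appendix~B.
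\end{IEEEproof}

In \cite{JTH}, the bound \eqref{eq_second} is stated with ``$\lessapprox$'' for underspread processes, i.e., for $m_X\ll1$ and $S\ll N$. Condition \eqref{eq_under} covers this regime, since it holds whenever $m_X$ and $S/N$ are at most $1/16$.

Both bounds extend to the symmetrized estimator $\cF\{Q\bU\hat\br\}$ of \cite[Sec.~IV-D]{JTH}, where
\[
(Qb)[m,l]\triangleq\tfrac12\,I_{\cA'}[m,l]\big(b[m,l]+b^*[-m,-l]\,\omega^{-ml}\big).
\]
Indeed, $Q$ is additive and does not increase the $\ell_2$-norm. It fixes $\ba$, because $A_X^*[-m,-l]=\omega^{ml}A_X[m,l]$ and $\cA=-\cA$. Hence $\|Q\bU\hat\br-\ba\|_2\le\|\bU\hat\br-\ba\|_2$, and symmetrization does not increase $\Delta\varepsilon$.

\section{Conclusion}

The MSE bound of Jung, Taub\"ock, and Hlawatsch rests on one property of Gaussian processes: every AF value has variance at most $\|\RS\|_2^2/N$. Given the recovery guarantee, the rest follows from the unitarity of the DFT and elementary norm inequalities. The guarantee itself needs only a union bound over suitable sets of lags.

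The sparsity moment bound \eqref{eq_second} holds exactly for underspread processes, but its proof also shows that it is loose. For $P<S'$, by \eqref{eq_sigma_lower} below, its second radicand is at least $D^2(N+1)/256$. The informative bound is therefore \eqref{eq_main}.

\section*{Appendix A: Recovery Guarantee for Random Lags}

Assume \eqref{eq_P}. We will show that, except with probability at most $S'e^{-P/(32K\Lambda)}$,
\begin{equation}\label{eq_width}
\|\bv\|_1\ge4\sqrt K\,\|\bv\|_2\qquad\text{whenever }\bM\bv=\mathbf 0 .
\end{equation}
This implies \eqref{eq_bp} with $D=1$ by the standard argument (cf.\ \cite{KT}). Namely, $\bv\triangleq\hat\bz-\bz$ satisfies $\bM\bv=\mathbf 0$, and $\|\bz+\bv\|_1\le\|\bz\|_1$ gives $\|\bv^{\Gc}\|_1\le\|\bv^{\cG}\|_1+2\|\bz^{\Gc}\|_1$. Therefore
\[
4\sqrt K\,\|\bv\|_2\le\|\bv\|_1\le2\|\bv^{\cG}\|_1+2\|\bz^{\Gc}\|_1\le2\sqrt K\,\|\bv\|_2+2\|\bz^{\Gc}\|_1 .
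\]

\emph{1) A family of sets that $\Omega$ meets:}
The matrix $\mathbf W\triangleq S'\bU$ has entries of modulus $1$. Let $\mathcal Z$ consist of its columns multiplied by $\pm\sqrt2$ and $\pm j\sqrt2$, so that $|\mathcal Z|=4S'=e^{\Lambda}$. For $t=1,\ldots,S'$, set
\[
\lambda_t\triangleq\sqrt{\frac{S'}{16K\Lambda t}}\,,\qquad d_t\triangleq\bigg\lfloor\frac{33\Lambda}{\lambda_t^2}\bigg\rfloor .
\]
For each $t$ with $\lambda_t\le1$, consider the sets $\{i\in\cA':|g_i|\ge\lambda_t/2\}$, where $\mathbf g$ is an average of $d_t$ elements of $\mathcal Z$, repetitions being allowed. Let $\mathcal E_t$ be the family of those sets that have at least $t$ elements. By \eqref{eq_P},
\[
|\mathcal E_t|\le e^{\Lambda d_t}\le e^{528K\Lambda^3t/S'}\le e^{Pt/(2S')}.
\]
The random set $\Omega$ misses a given member of $\mathcal E_t$ with probability at most $(1-t/S')^P\le e^{-Pt/S'}$. Moreover, $\lambda_t\le1$ means that $t/S'\ge1/(16K\Lambda)$. By the union bound, $\Omega$ meets every member of every $\mathcal E_t$, except with probability at most $S'e^{-P/(32K\Lambda)}$.

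\emph{2) Such a set $\Omega$ satisfies \eqref{eq_width}:}
Let $\|\bv\|_1=1$ and $\|\bv\|_2^2>1/(16K)$. We have to show that $\mathbf f\triangleq\mathbf W\bv$ is nonzero somewhere on $\Omega$. Since $\sum_{t=1}^{S'}1/t\le\Lambda$,
\[
\|\mathbf f\|_2^2=S'\|\bv\|_2^2>\frac{S'}{16K}\ge\sum_{t=1}^{S'}\lambda_t^2 .
\]
Hence, for some $t$, the $t$th largest of the values $|f_i|$ is at least $\lambda_t$. Fix this $t$. As $|f_i|\le\|\bv\|_1=1$, we have $\lambda_t\le1$, and thus $d_t>32\Lambda/\lambda_t^2$.

Because $\|\Re\{\bv\}\|_1+\|\Im\{\bv\}\|_1\le\sqrt2$ and $\mathcal Z=-\mathcal Z$, the vector $\mathbf f$ lies in the convex hull of $\mathcal Z$. It is therefore the mean of a random element of $\mathcal Z$. Let $\mathbf g$ be the average of $d_t$ independent copies of this element.

Hoeffding's inequality \cite{Hoe} states that an average of $d$ independent random variables in $[-b,b]$ deviates from its mean by $\tau$ or more with probability at most $2e^{-d\tau^2/(2b^2)}$. We apply it to the $2S'$ real and imaginary parts of the $g_i$, with $b=\sqrt2$ and $\tau=\lambda_t/\sqrt8$. The probabilities sum to at most $4S'e^{-d_t\lambda_t^2/32}<1$. Consequently, some realization of $\mathbf g$ satisfies
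\[
|g_i-f_i|<\lambda_t/2\qquad\text{for all }i\in\cA'.
\]
The set $\{i:|g_i|\ge\lambda_t/2\}$ contains the positions of the $t$ largest $|f_i|$, so it belongs to $\mathcal E_t$ and meets $\Omega$. At each of its elements, $f_i\ne0$. This proves \eqref{eq_width}.

\section*{Appendix B: Comparison of the Two Sparsity Parameters}

We will show that $\tilde\sigma_X(K)\le(N+1)\sigma_X$ if \eqref{eq_bp} and \eqref{eq_under} hold and $P<S'$.

\emph{1) Upper bound on $\tilde\sigma_X(K)$:}
By \eqref{eq_inv}, \eqref{eq_mvu}, and the evenness of $\Phi$,
\[
\E\{r_{p,q}\}=\sum_{n,k}\RS[n,k]\,\Phi[n-p\Delta n,k-q\Delta k],
\]
so that $|\E\{r_{p,q}\}|\le\rho_{p,q}$. Since $\bU\br=\ba$ and $\sqrt{S'}\,\bU$ is unitary, \eqref{eq_key} and \eqref{eq_parseval} give
\[
\sum_{p,q}\var\{r_{p,q}\}=S'\sum_{(m,l)\in\cA}\var\{A_X[m,l]\}\le\frac{SS'}N\,\|\RS\|_2^2 .
\]
Adding the squared means and the variances over $\Gc$, we obtain for every process
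\begin{equation}\label{eq_additive}
\tilde\sigma_X(K)\le\sigma_X+\frac{SS'}N .
\end{equation}

\emph{2) Lower bound on $\rho_{p,q}$:}
Let $M_1\triangleq2M+1$ and $L_1\triangleq2L+1$. The kernel $N\Phi[n,k]$ is a product of two geometric sums, whence
\[
|1-\omega^{M_1k}|\,|1-\omega^{-L_1n}|=|1-\omega^{k}|\,|1-\omega^{n}|\,N|\Phi[n,k]|\le4N|\Phi[n,k]| .
\]
Insert the factor $(1-\omega^{M_1(k-q\Delta k)})(1-\omega^{-L_1(n-p\Delta n)})$ into the sum in \eqref{eq_inv}. With the unimodular constants $\alpha\triangleq\omega^{-M_1q\Delta k}$ and $\beta\triangleq\omega^{L_1p\Delta n}$, this yields
\[
\big|\EAF[m,l]-\alpha\EAF[m+M_1,l]-\beta\EAF[m,l+L_1]+\alpha\beta\EAF[m+M_1,l+L_1]\big|\le4\rho_{p,q}.
\]
Now take the $\ell_2$-norm over $(m,l)\in\cA$. The first term has norm $\sqrt{1-m_X}\,\|\RS\|_2$. Since $M_1,L_1\le N/2$, the other three terms range over disjoint translates of $\cA$ that lie outside $\cA$. Their norms therefore sum to at most $\sqrt{3m_X}\,\|\RS\|_2$. For $m_X\le1/16$, it follows that
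\begin{equation}\label{eq_rho}
4\sqrt S\,\rho_{p,q}\ge\big(\sqrt{1-m_X}-\sqrt{3m_X}\,\big)\|\RS\|_2\ge\tfrac12\|\RS\|_2 .
\end{equation}

\emph{3) Lower bound on $\sigma_X$:}
As $P<S'$, the null space of $\bM$ contains a nonzero vector. If $2K\ge S'$, this vector is the difference of two distinct $K$-sparse vectors with the same measurements. By \eqref{eq_bp}, a minimizer for these measurements would equal both of them, which is impossible. Thus $S'-K>S'/2$. Using \eqref{eq_rho}, then $S\le S'$, and finally $S=M_1L_1\le N^2/256$, we find
\begin{equation}\label{eq_sigma_lower}
\sigma_X\ge\frac{(S'-K)^2}{64\,S}\ge\frac{S'}{256}\ge\frac{SS'}{N^2}.
\end{equation}
Together with \eqref{eq_additive}, this gives $\tilde\sigma_X(K)\le(N+1)\sigma_X$.

\end{document}
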